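# Sharp Degree Analysis of Polynomial Models for Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial operators, or Volterra series, are among the oldest models for learning from functions and time series. They approximate every continuous operator on a compact input class, but the classical theorems do not say what degree is needed. We determine this degree, up to absolute constants in the error, for ellipsoids, boxes and a general family of convex classes. On an ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$, the worst-case uniform error at degree $m$ for Lipschitz operators is of exact order $(a_1+\dots+a_m)/m$. The same formula, with memory weights in place of semi-axes, is the sharp quantitative form of the Boyd–Chua theorem on fading memory. The upper bounds combine a coordinate encoder with a band-limited decoder whose constants are free of the dimension. The lower bounds use moment-matching measures built from weighted secret sharing. Sharp rates for Sobolev balls, smooth operators and the method of moments follow.

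## 1 Introduction

Many learning problems take a function or a whole signal history as input. Polynomial models are a standard tool for them. They appear as Volterra filters in system identification [Boyd and Chua, 1985], as surrogates for parametric differential equations [Cohen et al., 2011], and as hypothesis spaces in functional regression [Holzleitner and Pereverzyev, 2024]. Their basic resource is the degree, which is the highest order of interaction the model can represent.

For Banach spaces $X$ and $Y$, a polynomial of degree at most $m$ is a map
$$Q(x)=A_0+A_1(x)+A_2(x,x)+\dots+A_m(x,\dots,x),\tag{1}$$
where each $A_i:X^i\to Y$ is bounded and multilinear. In finite dimension, the accuracy of such maps is described by Jackson theorems. Lipschitz functions on the Euclidean ball of $\mathbb R^n$ are approximated within $O(n/m)$ [Newman and Shapiro, 1964]. Other frequency sets were treated in [Yudin, 1976]. Cubes are usually handled by tensor-product kernels, as recently in [Musco et al., 2026].

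Much less is known for infinite-dimensional inputs. Density on compact sets goes back to [Fréchet, 1910] and [Prenter, 1970], and it fails on the unit ball of a Hilbert space [Nemirovskii and Semenov, 1973]. Density among fading memory systems is the theorem of [Boyd and Chua, 1985]. These results give no rate. Rates are available for analytic maps [Cohen et al., 2011; Grigoryeva and Ortega, 2019], and in mean square for Lipschitz operators with Gaussian inputs [Adcock et al., 2024]. To our knowledge, the sharp uniform rate for Lipschitz operators has not been determined, even on an ellipsoid.

Consider semi-axes $a_j=j^{-\alpha}$. Truncation followed by the Newman–Shapiro theorem gives the error $m^{-\alpha/(1+\alpha)}$. Tensor-product kernels on an enclosing box give $m^{-2\alpha/3}$ for $\alpha<3/2$. In the other direction, counting dimensions on a finite-dimensional section gives the lower bound $\max_{n\le m}na_n/m$. For $\alpha=1$ these three bounds are $m^{-1/2}$, $m^{-2/3}$ and $m^{-1}$. We show that the true order is $(\log m)/m$.

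Our results come in three parts.

- Theorem 1 expresses the error through one geometric quantity $\rho_m$, for every concave modulus of continuity and every output space. The same quantity is the largest Wasserstein distance between input distributions that share their moments up to degree $m$ (Corollary 1).
- Theorem 2 evaluates $\rho_m$ for all weighted $\ell_p$ balls in $\ell_q$ with $q\le p$. This settles the cases of ellipsoids and fading memory. Theorem 3 treats Sobolev balls, where the rate changes when the smoothness equals the dimension of the domain.
- Theorem 4 shows that operators of smoothness $s>1$ are approximated within $O(\rho_m^s)$, and gives matching lower bounds in Hilbert space.

Section 2 states the results and Section 3 proves them. Section 4 summarizes them and lists the cases left open. Table 1 collects the notation.

## 2 Main results

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, with $\omega(0)=0$. Then $\omega$ is subadditive, and $\omega(ta)\le\max\{1,t\}\,\omega(a)$. Let $Y\ne\{0\}$ be a real Banach space. For a subset $K$ of a real Banach space $X$, define
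$$E_m(K,\omega)=\sup_F\ \inf_{\deg Q\le m}\ \sup_{x\in K}\|F(x)-Q(x)\|_Y,\qquad m\ge1,$$
where $F:K\to Y$ ranges over the maps with $\|F(x)-F(y)\|_Y\le\omega(\|x-y\|)$. We write $A\asymp B$ when $cB\le A\le CB$ for positive constants $c,C$, which may change from line to line.

### 2.1 Estimation for operators on solid convex classes

Suppose that $X$ has a finite or countable basis $(e_j)$ which is 1-unconditional: if $|y_j|\le|x_j|$ for all $j$, then $\|y\|\le\|x\|$. Let $K\ne\{0\}$ be nonempty, compact, convex and *solid*. The last condition means that $x\in K$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in K$. For $f\in X^*$ put $f_j=f(e_j)$. Products, quotients and powers of sequences are taken coordinatewise.

**Definition 1.** Let $U=\{(|x_jf_j|)_j:x\in K,\ \|f\|_{X^*}\le1\}\subset\ell_1$. Write $u^*$ for the non-increasing rearrangement of $u$, padded with zeros if necessary, and set
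$$\rho_m=\sup_{u\in U}\Bigg\{\frac1m\Big(\sum_{j\le m}\sqrt{u_j^*}\Big)^2+\sum_{j>m}u_j^*\Bigg\}.\tag{2}$$

For finitely supported $\xi$, let $h_K(\xi)=\sup_{x\in K}\sum_j\xi_jx_j$. A 1-unconditional seminorm $N$ is called *$q_0$-concave* if $v\mapsto N(v^{1/q_0})^{q_0}$ is concave on finitely supported non-negative sequences. For example, weighted $\ell_q$ norms with $q\le2$ are 2-concave. We call $(K,X)$ *admissible* if one of the following holds.

- **(A1)** The norm of $X$ is $q_0$-concave for some $2\le q_0<\infty$.
- **(A2)** The seminorm $h_K$ is 2-concave.

**Theorem 1.** *If $(K,X)$ is admissible and $U$ is convex, then for all $m\ge1$,*
$$c\,\omega(\rho_m)\le E_m(K,\omega)\le C\,\omega(\rho_m).$$
*The constant $c$ is absolute. The constant $C$ depends only on $q_0$ under (A1) and is absolute under (A2). The upper bound is attained by a polynomial in at most $2m$ coordinates that depends linearly on $F$.*

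The theorem is deduced from two propositions, neither of which needs $U$ to be convex. For a finite set $S$ of indices, let the encoder $P_S$ be the projection onto these coordinates, and put
$$J(S)=\sup_{u\in U}\Big(\sum_{j\in S}\sqrt{u_j}\Big)^2,\qquad \tau(S)=\sup_{x\in K}\|x-P_Sx\|=\sup_{u\in U}\sum_{j\notin S}u_j.$$

**Proposition 1.** *Let $(K,X)$ be admissible, let $S$ be finite, and let $F$ have modulus $\omega$ on a nonempty subset $K_0\subset K$. There is a polynomial $Q$ of degree at most $m$ in $P_Sx$, depending linearly on $F$, such that*
$$\sup_{x\in K_0}\|F(x)-Q(x)\|_Y\le C\,\omega\big(J(S)/m+\tau(S)\big),$$
*with $C$ as in Theorem 1.*

**Proposition 2.** *For every $K$ as above, admissible or not, there are finitely supported probability measures $\mu_0,\mu_1$ on $K$ with the following properties. They are carried by finitely many coordinates, they have the same moments up to total degree $m$, and their supports are at distance at least $c\rho_m$. Consequently $E_m(K,\omega)\ge c\,\omega(\rho_m)$. The constants are absolute.*

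Kantorovich–Rubinstein duality and Theorem 1 with $\omega(t)=t$ give the upper bound in the next statement. Proposition 2 gives the lower bound. For the one-dimensional case, see [Kong and Valiant, 2017].

**Corollary 1.** *Under the assumptions of Theorem 1, the supremum of $W_1(\mu,\nu)$ over probability measures on $K$ with equal moments up to degree $m$ is of exact order $\rho_m$.*

**Remark 1.** If $K$ is a box $\{|x_j|\le a_j\}$, then $h_K$ is a weighted $\ell_1$ norm and $U$ is a linear image of the positive part of the dual ball. So Theorem 1 covers compact boxes in every 1-unconditional norm, with absolute constants.

### 2.2 Analysis for weighted balls and Sobolev balls

Let $1\le q\le p\le\infty$ and $\gamma=1/q-1/p$. Take $X=\ell_q$, or $X=c_0$ if $q=\infty$. Let $a_1\ge a_2\ge\dots\ge0$ be a nonzero sequence in $\ell_{1/\gamma}$, or in $c_0$ if $\gamma=0$.

**Theorem 2.** *Let $K=\{(a_jy_j)_j:\|y\|_p\le1\}$. Then $E_m(K,\omega)\asymp\omega(\rho_m)$ and*
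$$\rho_m\asymp\frac1m\Big(\sum_{j\le m}a_j^{1/(1+\gamma)}\Big)^{1+\gamma}+\Big(\sum_{j>m}a_j^{1/\gamma}\Big)^{\gamma},\tag{3}$$
*where the last term means $a_{m+1}$ if $\gamma=0$. All constants are absolute, and the first $m$ coordinates suffice for the upper bound. In particular, for $p=q$,*
$$E_m(K,\omega)\asymp\omega\Big(\frac{a_1+\dots+a_m}{m}\Big).\tag{4}$$

**Example 1 (Ellipsoids).** For $p=q=2$ and $a_j\asymp j^{-\alpha}$, the argument of $\omega$ in (4) has order $m^{-\alpha}$ if $\alpha<1$, order $(\log m)/m$ if $\alpha=1$, and order $1/m$ if $\alpha>1$. The Sobolev ball of order $r$ in $L_2(\mathbb S^{d-1})$ is such an ellipsoid in the basis of spherical harmonics, with $\alpha=r/(d-1)$.

**Example 2 (Fading memory).** Consider a causal time-invariant system with inputs in $[-1,1]$ and output $F(z_t,z_{t-1},\dots)$ at time $t$. Suppose that $F$ has modulus $\omega$ for the distance $\sup_{j\ge1}w_j|z_{t+1-j}-z'_{t+1-j}|$, where the positive weights $w_j$ decrease to zero. Apply (4) with $p=q=\infty$ to $x_j=w_jz_{t+1-j}$. A Volterra filter of order $m$ and memory $m$ then approximates the system, for all inputs and all times, within
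$$C\,\omega\big((w_1+\dots+w_m)/m\big).$$
In the worst case, no Volterra filter of order $m$ improves on this by more than an absolute factor. This includes filters with infinite memory, since the measures in Proposition 2 involve only finitely many coordinates.

**Example 3 (Cubes).** For $[-1,1]^n$ with the $\ell_q$ norm, $\rho_m\asymp n^{1/q}\min\{1,n/m\}$. There is no logarithmic factor, even for $q=\infty$.

Next let $W_p^r(\mathbb T^d)$ be the Sobolev space on the torus, with norm $\|(I-\Delta)^{r/2}x\|_{L_p}$.

**Theorem 3.** *Let $r>0$ and $1\le q\le p\le\infty$, and let $K$ be the unit ball of $W_p^r(\mathbb T^d)$ in $X=L_q(\mathbb T^d)$. For $m\ge2$,*
$$E_m(K,\omega)\asymp\begin{cases}\omega(m^{-r/d}),& r<d,\\ \omega\big((\log m)/m\big),& r=d\ \text{ and }\ 1<q\le p<\infty,\\ \omega(1/m),& r>d.\end{cases}$$
*The constants depend only on $d,r,p,q$.*

### 2.3 Estimation for smooth operators

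The rates above stop improving at $1/m$, however smooth the inputs are. Faster rates require smoothness of the operator. Write $s=k+\beta$, with an integer $k\ge1$ and $0<\beta\le1$. Define $E_m^{(s)}(K)$ like $E_m(K,\omega)$, but over the $k$ times Fréchet differentiable maps $F:X\to Y$ with $\|D^kF(x)-D^kF(y)\|\le\|x-y\|^\beta$.

**Theorem 4.** *Under the assumptions of Theorem 1, $E_m^{(s)}(K)\le C\rho_m^s$ for $m\ge2k$, where $C$ may also depend on $s$. If $X=\ell_2$, the reverse inequality $E_m^{(s)}(K)\ge c\rho_m^s$ holds in each of the following cases:*

1. *$s\le2$, with $c$ absolute;*
2. *$s$ is arbitrary and $K$ is an ellipsoid with $a_j\asymp j^{-\alpha}$, where $\alpha>0$ and $\alpha\ne1$, with $c$ independent of $m$.*

## 3 Proof of main results

### 3.1 Proof of the upper bound

We separate the error of a linear encoder from that of a finite-dimensional decoder, as is done for functional networks in [Mhaskar and Hahm, 1997; Yang et al., 2024]. Here the encoded dimension can be as large as the degree, so the decoder must not lose any factor that depends on this dimension.

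Fix a finite set $S$ with $J=J(S)>0$, and identify $\mathbb R^S$ with $P_SX$. Since $\sum u_j\le(\sum\sqrt{u_j})^2$,
$$\|v\|\le J\qquad\text{for all }v\in P_SK.\tag{5}$$
The first lemma assigns a resolution to each coordinate. It is a variant of the factorization in [Lozanovskii, 1969].

**Lemma 1.** *There is $b\in(0,\infty)^S$ with $\|b\|\,h_K(1/b)\le3J$.*

*Proof.* Let $(x,f)$ range over the non-negative pairs supported on $S$ with $x\in K$ and $\|f\|_{X^*}\le1$. This set is compact and convex. The function $\sum_{j\in S}(x_j/b_j+b_jf_j)$ is linear in $(x,f)$, and convex and continuous in $b$. By the minimax theorem [Sion, 1958],
$$\inf_b\big(h_K(1/b)+\|b\|\big)=\max_{x,f}\ 2\sum_{j\in S}\sqrt{x_jf_j}=2\sqrt J.$$
Choose $b$ for which the sum on the left is at most $3\sqrt J$. The product of its two terms is then at most $9J/4$. ∎

By the *spectrum* of a function we mean the support of its Fourier transform. A product of fixed band-limited densities has independent unbounded coordinates, so its largest coordinate grows with $|S|$. To avoid this, we start from bounded noise and then filter it. Bounded noise serves a similar purpose in [Dagan and Kur, 2022]. The filter is analyzed by the finite propagation method of [Cheeger et al., 1982].

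**Lemma 2.** *Let $\lambda$ be a strictly positive probability vector on $S$, and put $|\xi|_\lambda=(\sum_j\lambda_j\xi_j^2)^{1/2}$. There is a random vector $Z'$ in $\mathbb R^S$ whose density is a Schwartz function with spectrum in $\{|\xi|_\lambda\le1\}$, and which satisfies $\mathbb E\|Z'\|_\infty^s\le C_s$ for all $s\ge1$. The constant $C_s$ depends only on $s$.*

*Proof.* Let $\psi_0(z)=\prod_j\cos(\pi z_j/2)$ on $[-1,1]^S$, and let $\psi_0=0$ elsewhere. Then $\|\psi_0\|_{L_2}=1$ and $\|\partial_j\psi_0\|_{L_2}=\pi/2$.

Fix an even smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $[-8,8]$. Define a real Schwartz function $\psi$ by $\widehat\psi(\xi)=\eta(|\xi|_\lambda)\widehat\psi_0(\xi)$. Since $1-\eta(u)\le|u|/4$, Plancherel's theorem gives
$$\|\psi-\psi_0\|_{L_2}\le\frac14\Big(\sum_j\lambda_j\|\partial_j\psi_0\|_{L_2}^2\Big)^{1/2}=\frac\pi8.$$
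Hence $\|\psi\|_{L_2}\ge1/2$.

Write $\eta(u)=\int g(t)\cos(tu)\,dt$, where $g$ is a fixed Schwartz function. Then $\psi=\int g(t)w_t\,dt$, where $\widehat w_t=\cos(t|\xi|_\lambda)\widehat\psi_0$. Clearly $\|w_t\|_{L_2}\le1$. The multiplier $\cos(t|\xi|_\lambda)$ is bounded, and it extends to an entire function of exponential type at most $|t|$. By the Paley–Wiener theorem, $w_t$ is supported in $\{\|z\|_\infty\le1+|t|\}$. Therefore
$$\big\|\,\|z\|_\infty^{s/2}\,\psi\big\|_{L_2}\le\int|g(t)|(1+|t|)^{s/2}\,dt.$$
The density $\psi^2/\|\psi\|_{L_2}^2$ has spectrum in $\{|\xi|_\lambda\le16\}$. Let $Z'$ be $16$ times a vector with this density. ∎

**Lemma 3.** *Let $(K,X)$ be admissible, $s\ge1$ and $n\ge1$. There is a kernel $\Lambda(v,y)$ on $\mathbb R^S\times\mathbb R^S$, which is a polynomial of degree at most $n$ in $v$ with Schwartz coefficients in $y$, such that for all $v\in P_SK$,*
$$\int\Lambda(v,y)\,dy=1,\qquad\int|\Lambda(v,y)|\Big(1+\frac{n\|y-v\|}{J}\Big)^s dy\le C.\tag{6}$$
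*The constant depends only on $s$ and, under (A1), on $q_0$.*

*Proof.* *Step 1: a band-limited density.* We claim that for every $T>0$ there is a random vector $Z$ with a Schwartz density $\kappa$ such that
$$\operatorname{supp}\widehat\kappa\subset\{h_K\le T\},\qquad\mathbb E\|Z\|^s\le C(J/T)^s.\tag{7}$$

Let $N$ be $q_0$-concave and let $w\in(0,\infty)^S$. The function $v\mapsto N(wv^{1/q_0})^{q_0}$ is concave, non-decreasing and homogeneous of degree one. A supergradient at $(1,\dots,1)$ therefore gives a probability vector $\lambda$ with
$$N(wz)^{q_0}\le N(w)^{q_0}\sum_j\lambda_j|z_j|^{q_0}\qquad\text{for all }z\in\mathbb R^S.\tag{8}$$
Take $b$ from Lemma 1 and set $Z=\sqrt2\,T^{-1}h_K(1/b)\,bZ'$, with $Z'$ chosen as follows.

Under (A1), let $Z'$ have independent coordinates with one fixed Schwartz density whose spectrum lies in $[-1,1]$. For $\|\xi\|_\infty\le1$ we have $h_K(\xi/b)\le h_K(1/b)$. By (8) and Jensen's inequality, $\mathbb E\|bZ'\|^s\le C\|b\|^s$.

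Under (A2), apply (8) to $N=h_K$ and $w=1/b$, and average $\lambda$ with the uniform vector. This gives a strictly positive $\lambda$ with $h_K(\xi/b)\le\sqrt2\,h_K(1/b)|\xi|_\lambda$. Take $Z'$ from Lemma 2 and use $\|bZ'\|\le\|b\|\,\|Z'\|_\infty$.

In both cases (7) follows from Lemma 1.

*Step 2: Taylor expansion.* Fix a Schwartz function $\varphi$ with $\int\varphi(t)e^{itu}\,dt=iu$ for $|u|\le1$. Put
$$B=\int|\varphi(t)|(1+|t|)^s\,dt,\qquad T=\max\Big\{1,\frac n{6B}\Big\},\qquad\Lambda(v,y)=\sum_{l=0}^n\frac{(-v\cdot\nabla)^l\kappa(y)}{l!}.$$
Derivatives of $\kappa$ integrate to zero, which proves the first part of (6).

Let $v\in P_SK$, and write $\|g\|_*=\int|g(y)|(1+\|y\|/J)^s\,dy$. By (5), translation by $tv$ increases this norm by a factor of at most $(1+|t|)^s$. If a Schwartz function $g$ has spectrum in $\{h_K\le T\}$, then $|\xi\cdot v|\le T$ on its spectrum. Hence
$$(v\cdot\nabla)g(y)=T\int\varphi(t)\,g(y+tv/T)\,dt,\qquad\text{and so}\qquad\|(v\cdot\nabla)g\|_*\le BT\|g\|_*.$$
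Also $\|\kappa\|_*\le C$ by (7). Taylor's formula with integral remainder now gives
$$\|\kappa(\cdot-v)-\Lambda(v,\cdot)\|_*\le2^s\,\frac{(BT)^{n+1}}{(n+1)!}\,\|\kappa\|_*\le C2^{-n}.$$
Finally, $1+n\|y-v\|/J\le2n(1+\|y\|/J)$. So the second integral in (6) is at most
$$\mathbb E(1+n\|Z\|/J)^s+C(2n)^s2^{-n}.$$
This is bounded, by (7) and $n/T\le6B$. ∎

*Proof of Proposition 1.* If $J(S)=0$, then $K$ has diameter at most $2\tau(S)$, and any fixed value of $F$ serves as $Q$. Otherwise put $\varepsilon=J/m+\tau(S)$, and take $\Lambda$ from Lemma 3 with $n=m$ and $s=1$. Choose a finite $\varepsilon$-net in $K_0$. For $y\in\mathbb R^S$, let $\pi(y)$ be the nearest net point, with ties broken in a fixed order. Define
$$Q(x)=\int F(\pi(y))\,\Lambda(P_Sx,y)\,dy.$$
This is a polynomial of degree at most $m$ in $P_Sx$, and it is linear in $F$. For $x\in K_0$ and $v=P_Sx$,
$$\|\pi(y)-x\|\le2\|y-x\|+\varepsilon\le2\|y-v\|+3\varepsilon\le3\varepsilon\big(1+m\|y-v\|/J\big).$$
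Thus $\|F(\pi(y))-F(x)\|_Y\le3\,\omega(\varepsilon)(1+m\|y-v\|/J)$. The two parts of (6) give $\|Q(x)-F(x)\|_Y\le C\omega(\varepsilon)$. ∎

### 3.2 Proof of the lower bound

The connection between polynomial degree and secret sharing is developed for Boolean functions in [Bogdanov et al., 2016]. We need a scheme with one-bit shares and exact privacy that works for arbitrary weights. Weighted schemes with small shares and statistical privacy were studied in [Benhamouda et al., 2023].

Our construction composes the monotone formula scheme of [Benaloh and Leichter, 1990] with random linear codes, used as in [Chen et al., 2007]. The shares of the outer scheme double in length from one party to the next. So do dyadic blocks of coordinates, and for this reason only a constant factor is lost.

**Lemma 4.** *Let $c_0=2^{-9}$. For every probability vector $\lambda$ on $\{1,\dots,n\}$ there are distributions $\nu_0,\nu_1$ on $\{0,1\}^n$ such that:*

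1. *their marginals on $I$ agree whenever $\lambda(I)<c_0$;*
2. *$\lambda(\{j:z_j\ne z'_j\})\ge c_0$ whenever $z\in\operatorname{supp}\nu_0$ and $z'\in\operatorname{supp}\nu_1$.*

*Proof.* *Step 1: the outer scheme.* Let $\mathcal A$ be a family of subsets of $\{1,\dots,L\}$ that is closed under taking supersets and does not contain $\emptyset$. We claim that a bit $\sigma$ can be encoded into random strings $s_1,\dots,s_L$ such that:

- $s_\ell$ has at most $2^{\ell-1}$ bits;
- if $A\in\mathcal A$, then $(s_\ell)_{\ell\in A}$ determines $\sigma$;
- if $A\notin\mathcal A$, then the law of $(s_\ell)_{\ell\in A}$ does not depend on $\sigma$.

We use induction on $L$, the case $L=0$ being trivial. On $\{2,\dots,L\}$ consider the families
$$\mathcal A_0=\{A:A\in\mathcal A\}\ \subset\ \mathcal A_1=\{A:A\cup\{1\}\in\mathcal A\}.$$
Encode $\sigma$ for $\mathcal A_0$. If $\emptyset\in\mathcal A_1$, set $s_1=\sigma$. Otherwise let $s_1$ be a uniform bit, encode $\sigma\oplus s_1$ for $\mathcal A_1$ with fresh randomness, and append the new strings to the old ones.

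The first two properties are immediate. For the third, let $A\notin\mathcal A$. If $1\notin A$, the first encoding reveals nothing to $A$, and the second, if present, encodes an independent uniform bit. If $1\in A$, then $A\setminus\{1\}$ lies in neither family. In that case $s_1$ is uniform, and given $s_1$ neither encoding reveals anything.

*Step 2: the inner codes.* Let $N\ge8$ be a power of two. We claim that there is an $(N/2)\times N$ matrix $G_N$ over $\mathbb F_2$ such that:

- every nontrivial combination of its rows has more than $N/64$ nonzero entries;
- in its last $N/4$ rows, every set of at most $N/64$ columns is linearly independent.

The binary entropy of $1/64$ is less than $1/8$, so at most $2^{N/8}$ words have Hamming weight at most $N/64$. By a union bound, a uniformly random matrix fails with probability at most $2^{N/8}(2^{-N/2}+2^{-N/4})<1$.

*Step 3: composition.* Order the weights so that $\lambda_1\ge\lambda_2\ge\cdots$. If $\lambda_1\ge1/32$, let $\nu_\sigma$ be the point mass at $(\sigma,0,\dots,0)$. Both assertions are then clear.

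Otherwise add coordinates of weight zero, to be deleted at the end, so that $n=2^{L+3}$. For $1\le\ell\le L$ put
$$N_\ell=2^{\ell+2},\qquad B_\ell=\{N_\ell+1,\dots,2N_\ell\},\qquad w_\ell=N_\ell\,\lambda_{2N_\ell}.$$
Since $\lambda(B_{\ell+1})\le2w_\ell$, we have $\sum_\ell w_\ell\ge\frac12\sum_{j>16}\lambda_j\ge\frac14$.

Apply Step 1 to $\mathcal A=\{A:\sum_{\ell\in A}w_\ell\ge1/8\}$, and pad $s_\ell$ with zeros to length $N_\ell/4$. Draw independent uniform strings $t_\ell$ of the same length. Write the word $(s_\ell,t_\ell)G_{N_\ell}$ in block $B_\ell$, and zeros in the first eight coordinates. Let $\nu_\sigma$ be the law of the result.

Suppose that $\lambda(I)<c_0$, and let $A=\{\ell:|I\cap B_\ell|>N_\ell/64\}$. Then $\sum_{\ell\in A}w_\ell\le64\lambda(I)<1/8$, so $A\notin\mathcal A$. Given all the $s_\ell$, the blocks are independent, and for $\ell\notin A$ the bits in $I\cap B_\ell$ are uniform. The conditional law of the remaining bits in $I$ depends only on $(s_\ell)_{\ell\in A}$. This proves the first assertion.

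Now take encodings of $0$ and of $1$. The set of indices $\ell$ at which their outer strings agree is not in $\mathcal A$. The other indices therefore have total weight $\sum w_\ell\ge1/8$. In each of those blocks, the two words differ on a set of $\lambda$-weight at least $w_\ell/64$. This proves the second assertion. ∎

*Proof of Proposition 2.* Choose $u=(|x_jf_j|)_j\in U$ for which the expression in (2) is at least $\rho_m/2$. Ignore the coordinates where $u_j=0$, and relabel the others so that $u$ is non-increasing.

*Step 1: the weights.* We find a finitely supported probability vector $\lambda$ such that, on its support,
$$\frac{u_j}{\lambda_j\max\{1,m\lambda_j\}}\ge\frac{\rho_m}{48}.\tag{9}$$
Put $A=\sum_{j\le m}\sqrt{u_j}$ and $B=\sum_{j>m}u_j$, so that $A^2/m+B\ge\rho_m/2$.

Suppose first that $B\le2A^2/m$. Keep the indices $j\le m$ with $\sqrt{u_j}\ge A/(2m)$. The sum $A'$ of $\sqrt{u_j}$ over these indices lies in $[A/2,A]$. Set $\lambda_j=\sqrt{u_j}/A'$, which is at least $1/(2m)$. The left side of (9) is at least
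$$\frac{u_j}{2m\lambda_j^2}\ge\frac{A^2}{8m}\ge\frac{\rho_m}{48}.$$

Suppose next that $B>2A^2/m$. Choose $n$ with $B'=\sum_{m<j\le n}u_j\ge B/2$. Then $B'>A^2/m\ge mu_m$. For $m<j\le n$ set $\lambda_j=u_j/B'$, which is at most $1/m$. The left side of (9) equals $B'\ge\rho_m/6$.

*Step 2: the measures.* On the support of $\lambda$ put $n_j=\lceil2m\lambda_j/c_0\rceil$. Draw $z$ from the distribution $\nu_\sigma$ of Lemma 4. Given $z$, draw independent variables $M_j$, where $M_j$ is $\operatorname{Binomial}(n_j,1/2)$ conditioned to have parity $z_j$. Let $y_j=x_jM_j/n_j$ on the support of $\lambda$, and $y_j=0$ elsewhere. Since $K$ is solid, $y\in K$. Let $\mu_\sigma$ be the law of $y$.

The identity
$$\sum_{i=0}^{n_j}(-1)^i\binom{n_j}{i}i^k=0,\qquad0\le k<n_j,$$
shows that the moments of $M_j$ of order less than $n_j$ do not depend on $z_j$. Consider a monomial $\prod_jy_j^{k_j}$ of total degree at most $m$ in the coordinates of the support. Its conditional expectation depends only on the bits in $I=\{j:k_j\ge n_j\}$. Moreover,
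$$\frac{2m}{c_0}\,\lambda(I)\le\sum_{j\in I}n_j\le m.$$
So $\lambda(I)<c_0$, and the monomial has the same mean under $\mu_0$ and $\mu_1$.

*Step 3: separation.* Let $y\in\operatorname{supp}\mu_0$ and $y'\in\operatorname{supp}\mu_1$ come from $z$ and $z'$. We have $n_j\le1025\max\{1,m\lambda_j\}$. Unconditionality, (9) and Lemma 4 give
$$\|y-y'\|\ge\sum_j|f_j|\,|y_j-y'_j|\ge\sum_{j:\,z_j\ne z_j'}\frac{u_j}{n_j}\ge\frac{c_0\,\rho_m}{48\cdot1025}=:\delta.$$

The function $F(y)=\omega(\min\{\operatorname{dist}(y,\operatorname{supp}\mu_0),\delta\})$ has modulus $\omega$. For every real polynomial $Q$ of degree at most $m$,
$$\omega(\delta)=\int(F-Q)\,d(\mu_1-\mu_0)\le2\sup_K|F-Q|.\tag{10}$$
For general $Y$, multiply $F$ by a unit vector and apply a norming functional. ∎

*Proof of Theorem 1.* Proposition 2 gives the lower bound. By Proposition 1, it remains to find $S$ with $|S|\le2m$ and $J(S)/m+\tau(S)\le6\rho_m$.

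The set $V=(m/\rho_m)U$ is convex. It is compact in $\ell_1$, because $K$ is compact and the dual ball is weak-star compact. Let $\phi(t)=t$ for $t\le1$ and $\phi(t)=2\sqrt t-1$ for $t\ge1$. Let $v$ maximize the continuous function $\sum_j\phi(v_j)$ on $V$. Differentiating along the segment from $v$ to any $v'\in V$ gives
$$\sum_j\phi'(v_j)v'_j\le\sum_j\phi'(v_j)v_j=\sum_j\min\{v_j,\sqrt{v_j}\}\le\sum_{j\le m}\sqrt{v_j^*}+\sum_{j>m}v_j^*\le2m,$$
where the last step uses (2).

Take $S=\{j:v_j>1\}$. The display shows that $|S|\le2m$, and hence $J(S)\le4m\rho_m$. Since $\phi'(v_j)=1$ outside $S$, it also shows that $\tau(S)\le2\rho_m$. ∎

### 3.3 Proof for weighted balls and Sobolev balls

*Proof of Theorem 2.* If $q\le2$, then (A1) holds with $q_0=2$. If $q>2$, then $p>2$ and $h_K$ is a weighted $\ell_{p'}$ seminorm with $p'<2$, so (A2) holds.

By Hölder's inequality and its equality case,
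$$U=\{(a_jz_j)_j:z\ge0,\ \|z\|_{1/(1-\gamma)}\le1\},$$
which is convex. Take $S=\{1,\dots,m\}$. Hölder's inequality again shows that $J(S)/m$ and $\tau(S)$ are exactly the two terms in (3). Proposition 1 gives the upper bound on $E_m$ in terms of their sum. Combined with Proposition 2 for $\omega(t)=t$, it also gives $\rho_m\le C(J(S)/m+\tau(S))$.

Conversely, $J(S)/m\le\rho_m$ by definition. Let $u\in U$ be supported outside $S$. By Hölder's inequality, its $m$ largest entries have sum at most $m^\gamma a_m\le J(S)/m\le\rho_m$. Its other entries have sum at most $\rho_m$, by (2). Thus $\tau(S)\le2\rho_m$. This proves (3), and Proposition 2 completes the proof. ∎

*Proof of Theorem 3.* We use a sufficiently smooth periodic orthogonal wavelet basis, normalized in $L_\infty$. Level $\ell\ge0$ has $n_\ell\asymp2^{\ell d}$ elements. Each is attached to a dyadic cube $I_{\ell,i}$ of side $2^{-\ell}$, and each cube is used at most $2^d$ times. For the coefficients $x_{\ell,i}$ of $x$, put
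$$|x_\ell|_p=\Big(\frac1{n_\ell}\sum_i|x_{\ell,i}|^p\Big)^{1/p},\qquad N_{r,p}(x)=\Big\|\Big(\sum_{\ell,i}4^{\ell r}x_{\ell,i}^2\mathbf 1_{I_{\ell,i}}\Big)^{1/2}\Big\|_{L_p}.$$
The wavelet characterizations in [Triebel, 2008, Section 1.3] and the embeddings $B^r_{p,1}\subset W_p^r\subset B^r_{p,\infty}$ give, for $r\ge0$,
$$c\sup_\ell2^{\ell r}|x_\ell|_p\le\|x\|_{W_p^r}\le C\sum_\ell2^{\ell r}|x_\ell|_p\qquad(1\le p\le\infty),\tag{11}$$
$$\|x\|_{W_p^r}\asymp N_{r,p}(x)\qquad(1<p<\infty).\tag{12}$$
We may assume that $m$ is large.

*Upper bound for $r\ne d$.* Let $\ell_0=0$ if $r>d$, and choose $\ell_0$ with $2^{\ell_0d}\asymp m$ if $r<d$. Put $\theta_\ell=2^{\epsilon|\ell-\ell_0|}$, where $\epsilon=\frac14\min\{r,|r-d|\}$. By (11),
$$\|x\|_{L_q}\le C\big\|(\theta_\ell|x_\ell|_p)_\ell\big\|_{\ell_p},\qquad K\subset\Big\{x:\big\|(\theta_\ell^{-1}2^{\ell r}|x_\ell|_p)_\ell\big\|_{\ell_p}\le C\Big\},$$
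with constants independent of $\ell_0$. After rescaling the coordinates, $K$ is therefore a subset of a weighted $\ell_p$ ball in $\ell_p$, and $F$ has modulus $C\omega$ for the $\ell_p$ norm. The semi-axes are $C\theta_\ell^22^{-\ell r}$, each repeated $n_\ell$ times. They decrease to zero. By summing a geometric series, the mean of the first $m$ of them is $O(m^{-\min\{r/d,1\}})$. Apply Proposition 1 to this subset, as in the proof of Theorem 2.

*Upper bound for $r=d$.* Let $S$ consist of the levels $0,\dots,L-1$, where $L$ is maximal subject to $|S|\le m$. Then $L\asymp\log m$ and $2^{Ld}\asymp m$.

We use the norm $N_{0,p}$, which dominates a multiple of the $L_q$ norm, and the solid class $\{N_{d,p}\le C\}$, which contains $K$. The norm $N_{0,p}$ is $\max\{p,2\}$-concave, because the $\ell_t$ and $L_t$ quasi-norms with $t\le1$ are concave on non-negative functions. Clearly $\tau(S)\le C2^{-Ld}\le C/m$.

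For $x$ in this class and $f$ in the dual unit ball,
$$\sum_S|x_{\ell,i}|=\int\sum_S2^{\ell d}|x_{\ell,i}|\mathbf 1_{I_{\ell,i}}\le C\sqrt L\,N_{d,p}(x),\qquad\sum_S|f_{\ell,i}|\le N_{0,p}(\mathbf 1_S)\le C\sqrt L.$$
The Cauchy–Schwarz inequality gives $J(S)\le CL$, and Proposition 1 applies.

*Lower bounds.* In each case we apply Proposition 2 to a finite-dimensional box inside $K$, equipped with a weighted $\ell_1$ norm that is at most $C\|x\|_{L_q}$. The two supports are then separated in $L_q$, and we conclude as in (10).

For $r\ne d$, use one level $\ell$ with $n_\ell\le m$, the box $|x_{\ell,i}|\le c2^{-\ell r}$, and the norm $|x_\ell|_1$. These are permitted by (11). Then $U$ contains the vector with entries $c2^{-\ell r}/n_\ell$, so $\rho_m\ge cn_\ell2^{-\ell r}/m$. Take $\ell=0$ if $r>d$, and $n_\ell\asymp m$ if $r<d$.

For $r=d$, use the levels in $S$, the box $|x_{\ell,i}|\le c2^{-\ell d}L^{-1/2}$, and the norm $L^{-1/2}\sum_{\ell<L}|x_\ell|_1$. These are permitted by (12) and the Cauchy–Schwarz inequality. Now $U$ contains a vector with entries $u_{\ell,i}\asymp n_\ell^{-2}L^{-1}$. Hence $\sum_S\sqrt{u_{\ell,i}}\asymp\sqrt L$, and $\rho_m\ge cL/m$. ∎

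### 3.4 Proof for smooth operators

*Proof of Theorem 4.* Let $T_y$ be the Taylor polynomial of $F$ of order $k$ at $y$. Then $\|F(x)-T_y(x)\|_Y\le\|x-y\|^s$. Take $S$ from the proof of Theorem 1. If $J(S)=0$, use $Q=T_0$. Otherwise take $\Lambda$ from Lemma 3 with $n=m-k\ge m/2$, and put
$$Q(x)=\int T_y(x)\,\Lambda(P_Sx,y)\,dy.$$
The coefficients of $T_y$ are continuous in $y$ and grow at most polynomially. So $Q$ is a polynomial of degree at most $m$. For $x\in K$ and $v=P_Sx$, (6) gives
$$\|F(x)-Q(x)\|_Y\le\int\big(\tau(S)+\|y-v\|\big)^s|\Lambda(v,y)|\,dy\le C\big(\tau(S)+J(S)/n\big)^s\le C\rho_m^s.$$

For the lower bounds it suffices to treat $Y=\mathbb R$.

*Case 1.* We use the following regularization theorem [Lasry and Lions, 1986]. Let $g$ be a bounded $M$-Lipschitz function on a Hilbert space, and let $\epsilon>0$. Then there is an $M$-Lipschitz function $\tilde g$ with $|\tilde g-g|\le\epsilon$ whose gradient is $(CM^2/\epsilon)$-Lipschitz, with $C$ absolute.

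Take $\mu_0,\mu_1$ and $\delta$ from the proof of Proposition 2. Apply the theorem to $g=\min\{\operatorname{dist}(\cdot,\operatorname{supp}\mu_0)/\delta,1\}$ with $\epsilon=1/4$. Then
$$\|\nabla\tilde g(x)-\nabla\tilde g(y)\|\le\min\{2\delta^{-1},C\delta^{-2}\|x-y\|\}\le C\delta^{-s}\|x-y\|^{s-1}.$$
Thus $F=c\delta^s\tilde g$ belongs to the class. Its means under $\mu_0$ and $\mu_1$ differ by at least $c\delta^s/2$, and we conclude as in (10).

*Case 2.* Here the classical dimension count suffices. For $n\le m$, the ellipsoid contains the ball of radius $a_n$ in $\mathbb R^n$. Put $\delta=na_n/(6m)$. By comparing volumes, this ball contains at least $(6m/n)^n$ points $x^{(i)}$ at mutual distance at least $\delta$. The polynomials of degree at most $m$ on $\mathbb R^n$ form a space of dimension $\binom{m+n}{n}\le(2em/n)^n$, which is smaller. Hence there are numbers $t_i$, not all zero, with $\sum_it_iQ(x^{(i)})=0$ for every such $Q$.

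Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/16,\infty)$, and set
$$F(x)=c_s\delta^s\sum_i\operatorname{sign}(t_i)\,\chi\big(\|x-x^{(i)}\|^2/\delta^2\big).$$
The summands have disjoint supports, so $\|D^lF\|\le C_lc_s\delta^{s-l}$ for $l=k$ and $l=k+1$. For small $c_s$, the function $F$ therefore belongs to the class. Since
$$\sum_it_i(F-Q)(x^{(i)})=c_s\delta^s\sum_i|t_i|,$$
its approximation error is at least $c_s\delta^s$. Take $n=m$ if $\alpha<1$, and $n=1$ if $\alpha>1$. In both cases $\delta\asymp\rho_m$ by Theorem 2. ∎

## 4 Conclusion

We have determined how the uniform error of polynomial models depends on their degree for the standard infinite-dimensional input classes. For Lipschitz operators on an ellipsoid, it is the mean of the first $m$ semi-axes. For fading memory systems, it is the mean of the first $m$ memory weights. Both are cases of formula (2), which also gives the resolution of the method of moments.

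Three cases are not settled here. The first is the sparse regime $p<q$, where Propositions 1 and 2 need not match. The second is the critical Sobolev smoothness $r=d$ with $p=\infty$ or $q=1$. The third is the exact rate for operators of smoothness $s>2$ on general classes, including ellipsoids with $a_j\asymp1/j$.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $m$ | degree of the polynomial model |
| $X$, $K$, $Y$ | input space, input class, output space |
| $\omega$ | concave modulus of continuity |
| $E_m$, $E_m^{(s)}$ | worst-case errors for modulus $\omega$ and for smoothness $s$ |
| $U$, $\rho_m$ | the set and the rate in Definition 1 |
| $h_K$ | support function of $K$ |
| $P_S$, $\tau(S)$ | coordinate encoder and its error |
| $J(S)$ | constant that governs the decoder error |
| $\Lambda$ | polynomial kernel of the decoder |
| $\mu_0,\mu_1$ | separated measures with equal moments |
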